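\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\Prob{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\ii{\mathrm{i}}
\def\Var{\mathrm{Var}}
\def\Id{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal spectral estimation of the mixed membership stochastic blockmodel with no conditions on the communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixed membership stochastic blockmodel, each node of a graph draws Dirichlet weights over $k$ communities, which interact through a matrix $B$. Existing guarantees for estimating $B$ need the communities to be few and well placed. We determine the minimax risk, in cut distance, when $k$ is unknown and unbounded and nothing is assumed about rank, separation, community sizes or pure nodes. For $n$ nodes, edge probabilities at most $\rho$ and total Dirichlet concentration $\alpha_0$, it equals
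\[\rho\,\min\left\{1,\ \sqrt{\frac{\log(2+\alpha_0/\log^2 n)}{\log n}}+\frac{1+\alpha_0}{\sqrt{n\rho}}\right\}\]
up to universal constants. The rate is attained in polynomial time by spectral embedding followed by an inversion of moments. Thus the model can be learned uniformly if and only if $1+\alpha_0=n^{o(1)}$ and $n\rho\gg(1+\alpha_0)^2$. In dense graphs, mixed membership is no harder than pure membership until $\alpha_0$ reaches order $\log^2 n$. The estimate uses $\alpha_0$, and we show that this cannot be avoided.
\end{abstract}

\section{Introduction}
A basic question about any network model is how much of it can be learned from one graph. For the stochastic blockmodel \citep{holland} the answer is known without any condition on the communities. \citet{kv} showed that, over all blockmodels with edge probabilities at most $\rho$, the minimax risk in cut distance is of order $\rho\min\{1,(\log n)^{-1/2}+(n\rho)^{-1/2}\}$. When $n\rho\geq1$, the graph itself is an optimal estimate.

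In the mixed membership stochastic blockmodel \citep{airoldi}, a node blends $k$ communities with $\text{Dirichlet}(\alpha)$ weights. The graph then shows only averages of the community matrix $B$, and these have to be unmixed. \citet{rpt} observed that spectral embedding turns the communities into points, and the nodes into random convex combinations of those points. For fixed $k$ and non-negative definite $B$, they proved that the smallest enclosing $k$-polytope recovers $B$ when every community is a vertex of the convex hull, and recovers $\alpha$ when $B$ is non-singular. Communities inside the hull escape this method. It was left open whether they can be estimated and, more broadly, whether the model needs geometric conditions at all.

Our main result is that it needs none. We find the minimax risk in cut distance over \emph{all} mixed membership stochastic blockmodels, as a function of $n$, $\rho$ and the concentration $\alpha_0=\sum_a\alpha_a$, and we attain it in polynomial time. The constants are universal, and the rate of \citet{kv} is the limit as $\alpha_0\to0$. To our knowledge, no estimate was previously known to be uniformly consistent over this class, for any $\alpha_0>0$.

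Earlier work restricts the communities. The polytope method was extended to indefinite $B$ by \citet{rctp}. The tensor method of \citet{anandkumar} assumes that $\alpha_0$ is known, as we do, and also that $B$ is non-singular. The analyses of \citet{mao} and \citet{jin}, and the optimal rates for $B$ of \citet{noskov} and \citet{jiang}, rely on pure nodes and rank conditions. \citet{hopkins} study weak recovery in a symmetric model, where the factor $(1+\alpha_0)^2$ also appears. The closest results in method concern topic models: \citet{do} and \citet{nguyenho} remove rank conditions by inverting the moment identity that we use below, and the latter also estimate $\alpha_0$. There the number of topics is fixed, and the bounds depend on it and on the configuration of the topics.

The idea of this paper is to treat the communities as a \emph{distribution} in the embedding space, and to estimate that distribution from the moments of the point cloud. At accuracy $\epsilon$, an embedding of dimension $O(\epsilon^{-2})$ suffices whatever the rank, as in the weak regularity lemma \citep{frieze}. We show that an independent error of size $\epsilon$ in every coordinate then costs only $O(\epsilon)$ in cut distance, and that $O(\epsilon^{-2})$ orders of moments locate the communities to this precision. Estimating moments by counting stars is in the spirit of \citet{bickel}; for the recovery of a distribution from its moments, see \citet{kong} and \citet{wuyang}.

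\section{Mixed membership stochastic blockmodels as weighted matrices}
Graphs are simple and undirected, with nodes $1,\ldots,n$ and adjacency matrix $A$. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{definition}[Mixed membership stochastic blockmodel]
Let $B\in[0,1]^{k\times k}$ be symmetric, let $p$ be a probability vector with $k$ positive entries, and let $\alpha=\alpha_0p$ with $\alpha_0>0$. Draw $\pi_1,\ldots,\pi_n$ independently from $\text{Dirichlet}(\alpha)$. Given these, draw independent labels $z_{i\to j}\sim\pi_i$ for $i\neq j$. Given the labels, join the pairs $i<j$ independently with probabilities $B_{z_{i\to j},z_{j\to i}}$. We write $\Theta(\rho)$ for the set of all such pairs $(B,p)$, of any size $k$, with $\max_{a,b}B_{ab}\leq\rho$.
\end{definition}

Given the memberships, the edges are independent with probabilities $P_{ij}=\pi_i^TB\pi_j$. To compare models of different sizes we use the standard metric of graph limit theory \citep{lovasz}.

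\begin{definition}[Cut distance]
A \emph{weighted matrix} is a pair $(B,p)$ consisting of a real symmetric matrix and a probability vector on its rows. Its cut norm is
\[\lVert B\rVert_{\square,p}=\max_{f,g\in[-1,1]^k}\Big|\sum_{a,b}p_ap_bf_ag_bB_{ab}\Big|.\]
The cut distance between two weighted matrices is
\[\delta_\square\{(B,p),(B',p')\}=\min_\gamma\big\lVert(B_{ab}-B'_{a'b'})_{(a,a'),(b,b')}\big\rVert_{\square,\gamma},\]
where $\gamma$ ranges over the couplings of $p$ and $p'$.
\end{definition}

This distance satisfies the triangle inequality. It is small when the communities can be matched so that the total connectivity between any two groups of them is nearly the same in both models. An entrywise loss would be too strong when $k$ is unbounded. Indeed, if $p$ is uniform and the entries of $B$ are drawn at random from $\{0,\rho\}$, then as $k\to\infty$ the law of the graph tends to that of the constant matrix $\rho/2$.

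The link between nodes and communities is the following classical identity \citep{cr}. Write $(x)_q=x(x+1)\cdots(x+q-1)$.

\begin{lemma}[Markov--Krein identity]\label{lem:mk}
Let $\pi\sim\mathrm{Dirichlet}(\alpha_0p)$, $U\in\R^k$ and $Y=\pi^TU$. If $|t|\max_a|U_a|<1$, then $\E(1-tY)^{-\alpha_0}=\prod_a(1-tU_a)^{-\alpha_0p_a}$. Equivalently, $\beta_q=\E(Y^q)$ and $\mu_q=\sum_ap_aU_a^q$ satisfy
\begin{equation}\label{eq:mk}
\sum_{q\geq0}\frac{(\alpha_0)_q}{q!}\beta_qt^q=\exp\Big(\alpha_0\sum_{q\geq1}\frac{\mu_q}{q}t^q\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma\sim\text{Gamma}(\alpha_0)$ be independent of $\pi$. The variables $\Gamma\pi_a$ are independent and $\text{Gamma}(\alpha_0p_a)$, so $\E e^{t\Gamma Y}$ equals the product. Conditioning on $\pi$ shows that it also equals $\E(1-tY)^{-\alpha_0}$. Expanding in $t$ gives \eqref{eq:mk}.
\end{proof}

In particular $\Var(Y)=\Var_p(U)/\kappa$, where throughout $\kappa=1+\alpha_0$.

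\section{Spectral estimation with any number of communities}
We observe $A$, know $\rho$ and $\alpha_0$, and wish to estimate $(B,p)\in\Theta(\rho)$. Put
\[\eta=\sqrt{\frac{\log(2+\alpha_0/\log^2n)}{\log n}}.\]

The procedure uses half of the nodes to construct a spectral coordinate system. It uses the other half to estimate the moments of a node's latent position in those coordinates. Identity \eqref{eq:mk} converts these into moments of the community positions, and Fourier inversion converts the moments into weights on a lattice. The lattice points are the estimated communities.

The inversion uses the Jackson kernel $\chi(x)=\frac{3}{8\pi}\{\sin(x/4)/(x/4)\}^4$. This is a probability density with mean $0$ and variance $12$. Its characteristic function $\tilde\chi$ is piecewise cubic and vanishes outside $[-1,1]$. Below, $K_0$ and $K$ are large universal constants, fixed in the appendix.

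\begin{definition}[Spectral unmixing]\label{def:est}
Let $\epsilon=K(\eta+\kappa/\sqrt{n\rho})$, $L=\epsilon^{-2}$, $N=\lceil40L\rceil$ and $m=\lfloor n/2\rfloor$. Let $J=\{1,\ldots,m\}$ and $I=\{m+1,\ldots,2m\}$.
\begin{enumerate}
\item In the subgraph on $J$, delete all edges at nodes of degree above $K_0m\rho$, and call the resulting adjacency matrix $A'$. Let $H=\Id-\mathbf{1}\mathbf{1}^T/m$ and $M=\kappa HA'H/(m\rho)$. Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $M$ of magnitude at least $\epsilon$, with orthogonal eigenvectors $u_1,\ldots,u_d$ of length $\sqrt m$. For $j\in J$ put
\[w_j=(1,\sqrt\kappa\,u_{1j},\ldots,\sqrt\kappa\,u_{dj})^T\in\R^{d+1},\]
with coordinates numbered $0,\ldots,d$.
\item Define polynomials $\hat\beta_q(\xi)$ in $\xi\in\R^{d+1}$ by
\[\sum_{q\geq0}\hat\beta_q(\xi)\frac{t^q}{q!}=\frac1m\sum_{i\in I}\prod_{j\in J}\Big(1+t\,\frac{A_{ij}\,\xi^Tw_j}{m\rho}\Big).\]
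\item Obtain $\hat\mu_1(\xi),\ldots,\hat\mu_N(\xi)$ from the $\hat\beta_q(\xi)$ by solving \eqref{eq:mk} as an identity of formal power series. Put $\hat\psi(\xi)=1+\sum_{q=1}^N\ii^q\hat\mu_q(\xi)/q!$.
\item For $z\in\mathcal Z=\{z\in\Z^{d+1}:\lVert z\rVert_1\leq25L\}$, compute the real number
\begin{equation}\label{eq:inv}
\tilde p_z=\frac{1}{(2\pi)^{d+1}}\int_{[-1,1]^{d+1}}e^{-\ii\omega^Tz}\,\hat\psi(\omega/\epsilon)\prod_{r=0}^d\tilde\chi(\omega_r)\,d\omega.
\end{equation}
Let $\hat p$ be the probability vector proportional to $\max(\tilde p_z,0)$.
\item Return $(\hat B,\hat p)$, where $\hat B_{zz'}=\rho\,\mathcal K_{\hat o}(\epsilon z,\epsilon z')$, $\hat o=\epsilon\sum_z\hat p_zz$ and
\[\mathcal K_o(x,y)=x_0+y_0-o_0+\sum_{r=1}^d\frac{(x_r-o_r)(y_r-o_r)}{\lambda_r}.\]
\end{enumerate}
If $\epsilon>1/3$, or $d>4L$, or no $\tilde p_z$ is positive, return instead one community with $\hat B=0$.
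\end{definition}

\begin{theorem}[Minimax risk of the unrestricted model]\label{thm:main}
There are universal constants $c,C>0$ such that the following hold for all $n\geq2$, $\rho\in(0,1]$ and $\alpha_0>0$. Let
\[\mathcal R=\rho\min\Big\{1,\ \eta+\frac{1+\alpha_0}{\sqrt{n\rho}}\Big\}.\]
The estimate of Definition~\ref{def:est} is computable in time polynomial in $n$, and
\begin{equation}\label{eq:upper}
\sup_{(B,p)\in\Theta(\rho)}\E\,\delta_\square\{(\hat B,\hat p),(B,p)\}\leq C\mathcal R.
\end{equation}
Conversely, every estimate $(\check B,\check p)$ satisfies
\begin{equation}\label{eq:lower}
\sup_{(B,p)\in\Theta(\rho)}\E\,\delta_\square\{(\check B,\check p),(B,p)\}\geq c\mathcal R.
\end{equation}
More precisely, the supremum is at least $c\rho\min(1,\kappa/\sqrt{n\rho})$ over models with $k\leq2$, and at least $c\rho\min(1,\eta)$ over models with $k\leq\exp\{C(1+\eta^{-2})\}$.
\end{theorem}

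The proof is in the appendix. Note that the last bound on $k$ is at most polynomial in $n$.

\begin{corollary}[When the model can be learned]
Let $\rho$ and $\alpha_0$ depend on $n$, and let $k_n\to\infty$ at any speed ($k_n=\infty$ is allowed). There is an estimate with risk $o(\rho)$, uniformly over the models in $\Theta(\rho)$ with at most $k_n$ communities, if and only if
\[\frac{\log(1+\alpha_0)}{\log n}\to0\qquad\text{and}\qquad\frac{n\rho}{(1+\alpha_0)^2}\to\infty.\]
\end{corollary}
\begin{proof}
The first condition is equivalent to $\eta\to0$, so sufficiency follows from \eqref{eq:upper}. If either condition fails, then along a subsequence one of the two lower bounds is of order $\rho$ and uses a bounded number of communities.
\end{proof}

The entries of $\hat B$ may fall outside $[0,\rho]$. Replacing $\hat B$ by the nearest symmetric $[0,\rho]$-valued matrix in $\lVert\cdot\rVert_{\square,\hat p}$ at most doubles the loss. This is because averaging $B$ over an optimal coupling gives one such matrix whose distance to $\hat B$ is at most the loss.

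Given $\alpha_0$, the theorem also covers the cases left open by \citet{rpt}. Fix any $B$ with $k$ distinct rows, and take a $k$-community model nearest to $(\hat B,\hat p)$, allowing zero weights. It converges in probability to $(B,p)$, entrywise up to permutation. Indeed, such models form a compact set on which $\delta_\square$ is continuous. A coupling of cost zero cannot send two distinct rows of $B$ to the same community, so it is a permutation. Communities inside the polytope are therefore recovered, together with their Dirichlet parameters.

\section{Hiding the communities}
The term $\eta$ is forced by the following models. Similar bipartite constructions give lower bounds for weak regularity \citep{conlon} and for pure membership \citep{kv}.

\begin{definition}[Cube model]
Let $\nu$ be a distribution on $\{-1,1\}^D$. The model $\mathcal M(\nu)\in\Theta(\rho)$ has $D$ \emph{axis} communities $r=1,\ldots,D$, each of weight $1/(2D)$. It also has a \emph{corner} community of weight $\nu(x)/2$ for each $x$ in the support of $\nu$. We set $B_{xr}=B_{rx}=\rho(1+x_r)/2$, and all other entries equal $\rho/2$. The uniform distribution on $\{-1,1\}^D$ is denoted $\nu_0$.
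\end{definition}

\begin{lemma}[Separation]\label{lem:sep}
If $\mathcal M(\nu)$ has at most $e^{D/8}$ communities, then $\delta_\square\{\mathcal M(\nu_0),\mathcal M(\nu)\}\geq\rho/(23\sqrt D)$.
\end{lemma}
\begin{proof}
Let $B$ and $B'$ be the two matrices. Fix a coupling, and let $(a,a')$ and $(b,b')$ be independent draws from it. For each community $a'$ of $\mathcal M(\nu)$, define $y(a')\in[-1,1]^D$ by $y_r(a')=\E(2B'_{a'b'}/\rho-1\mid b=r)$.

Fix $\sigma\in\{-1,1\}^D$. Let $g(b,b')=\sigma_r$ if $b$ is the axis $r$, and $g=0$ otherwise. Let $f(a,a')$ be the sign of $\sigma^T\{x-y(a')\}$ if $a$ is the corner $x$, and $f=0$ otherwise. These test functions show that the cut norm of the difference is at least
\[\frac{\rho}{8D}\,\E\big|\sigma^T\{x-y(a')\}\big|,\]
where the expectation is conditional on $a$ being a corner $x$, so that $x\sim\nu_0$. Average over $\sigma$ and apply Khintchine's inequality to get the lower bound $\rho\,\E\lVert x-y(a')\rVert/(8\sqrt2D)$. Finally, the sub-Gaussian maximal inequality gives
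\[\sqrt D\,\E\lVert x-y(a')\rVert\geq D-\E\max_{a'}x^Ty(a')\geq D-\sqrt{2D\cdot D/8}=D/2.\qedhere\]
\end{proof}

It remains to find the smallest $D$ for which $\nu_0$ can be imitated by distributions of small support. A random sample of corners does this with $D\asymp\log n$, for every $\alpha_0$. When $\alpha_0\gg\log^2n$, matching moments does it with a smaller $D$. Both claims are proved in the appendix. Informally, the largest membership weight among $n$ nodes is about $(\log n)/\alpha_0$ when corners are numerous, while the other corners blur each coordinate by about $\alpha_0^{-1/2}$. Individual corners therefore stop being visible at $\alpha_0\asymp\log^2n$.

We close by showing that $\alpha_0$ cannot be left unknown. The example is a finite version of a known formula for the Dirichlet mean of the arcsine law \citep{cm}.

\begin{lemma}[The concentration must be given]
For all $h>0$, $\rho\in(0,1]$ and $n\geq2$, there are two models in $\Theta(\rho)$ at cut distance at least $\rho/4$ whose graphs, under $\alpha_0=h$ and $\alpha_0=2h+1$ respectively, have the same law.
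\end{lemma}
\begin{proof}
In both models, the communities are equally weighted points $x_a\in[-1,1]$ and $B_{ab}=\rho(1+x_ax_b)/2$. The law of the graph then depends only on the first $n-1$ moments of $Y=\sum_a\pi_ax_a$.

In the first model take $x_a=\cos\{(2a-1)\pi/(2n)\}$ for $a=1,\ldots,n$. Then $\prod_a(1-2tx_a+t^2)=1+t^{2n}$, and Lemma~\ref{lem:mk} gives $\E(1-2tY+t^2)^{-h}=1+O(t^{2n})$. So the Gegenbauer polynomials of index $h$ and degrees $1,\ldots,2n-1$ have mean zero at $Y$. In the second model take $x=\pm1$. Now $Y$ has density proportional to $(1-y^2)^{h-1/2}$, and the same polynomials have mean zero by orthogonality. Hence the moments agree.

The cut distance from either model to the constant $\rho/2$ is $\rho(\sum_ap_a|x_a|)^2/2$. This is at most $\rho/4$ for the first model and equals $\rho/2$ for the second.
\end{proof}

\section{Conclusion}
Once its concentration is given, the mixed membership stochastic blockmodel can be estimated without any condition on its communities. We have found the minimax rate in cut distance, jointly in the number of nodes, the sparsity and the concentration, and a spectral procedure that attains it. The rate is logarithmic, as it already is under pure membership. We have not determined how it improves when $k$ is restricted to be smaller than in Theorem~\ref{thm:main}.

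\appendix
\section{Appendix}
We use one result on random matrices \citep{gao,le}, which also fixes $K_0$. Suppose that a graph on $m$ nodes has independent edges with probabilities at most $\rho$, where $m\rho\geq1$. Let $A'$ be its adjacency matrix after deleting all edges at nodes of degree above $K_0m\rho$. For a suitable universal $K_0$, with probability at least $1-C/m$,
\begin{equation}\label{eq:trim}
\lVert A'-\E A\rVert\leq C\sqrt{m\rho}.
\end{equation}
For matrices and operators, $\lVert\cdot\rVert$ is the operator norm and $\lVert\cdot\rVert_{\mathrm F}$ is the Hilbert--Schmidt norm.

\begin{proof}[Proof of Theorem~\ref{thm:main}: upper bound]
If $\epsilon>1/3$, the loss is at most $\rho\leq3K\mathcal R$. Assume then that $\epsilon\leq1/3$, so $L\geq9$. We show that the risk is at most $C\rho\epsilon$. No constant $C$ in the argument depends on $K$.

Put $\Lambda=(2+\alpha_0/L^2)^L$, so that $2^L\leq\Lambda$ and $\kappa\leq\Lambda^3$. Since $L\leq(K\eta)^{-2}$, the ratio $x=L/\log n$ is at most $2K^{-2}$, and
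\[\log\Lambda\leq L\log(2+\alpha_0/\log^2n)+2L\log(1/x)\leq\{K^{-2}+2x\log(1/x)\}\log n.\]
Hence, for any prescribed universal $C$, we may choose $K$ so large that
\begin{equation}\label{eq:budget}
\Lambda^C\leq n^{1/8}\qquad\text{and}\qquad m\rho\geq C\kappa^2L.
\end{equation}
In particular, $n$ is large, and any fixed product of powers of $\kappa$, $L$ and $e^L$ is at most $n^{1/8}$. We use \eqref{eq:budget} finitely many times, often without comment.

When $d\leq4L$, we have $d+1\leq5L$ and $|\mathcal Z|\leq2^{d+1}2^{25L+d+1}\leq e^{25L}\leq n$. All polynomials in Definition~\ref{def:est} can be truncated at degree $N$, and so have at most $2^{N+d+1}\leq n$ coefficients. For each monomial, \eqref{eq:inv} is a product of elementary one-dimensional integrals. This proves the claim on running time.

\medskip\noindent\emph{Step 1: the embedding represents $B$.}
Let $W=B/\rho$, with rows $W_a$. Define the position of community $a$, and the mean position, by
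\[v_a=\frac1m\sum_{j\in J}(W\pi_j)_a\,w_j\in\R^{d+1},\qquad\bar v=\sum_ap_av_a.\]
These are determined by the information $\mathcal F$ consisting of the memberships and edges within $J$. We claim that the following hold on an $\mathcal F$-measurable event of probability at least $1-n^{-1/2}$:
\begin{enumerate}
\item[(a)] $\sum_r\lambda_r^2\leq4$, and hence $d\leq4L$;
\item[(b)] $\Var_p(\sum_{r=1}^d\theta_rv_{ar}/\lambda_r)\leq36\lVert\theta\rVert^2$ for all $\theta\in\R^d$;
\item[(c)] $\lVert(W_{ab}-\mathcal K_{\bar v}(v_a,v_b))_{a,b}\rVert_{\square,p}\leq C\epsilon$;
\item[(d)] $\lVert v_a\rVert^2\leq1+\kappa$ for all $a$, and the communities with $\lVert v_a\rVert^2>2$ have total weight at most $n^{-3}$.
\end{enumerate}

Let $W^\circ_{ab}=W_{ab}-(Wp)_a-(Wp)_b+p^TWp$. Then $|W^\circ_{ab}|\leq2$ and $\sum p_ap_b(W^\circ_{ab})^2\leq1/4$. Give $\R^k$ the inner product $\sum_ap_af_ag_a$, and $\R^J$ the inner product $m^{-1}\sum_jx_jy_j$. The $u_r$ are then orthonormal, and orthogonal to $\mathbf 1$. With $\bar\pi=m^{-1}\sum_{j\in J}\pi_j$, define the operators
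\[(Tf)_a=\sum_bW^\circ_{ab}p_bf_b,\qquad(Sf)_j=\sqrt\kappa\,(\pi_j-\bar\pi)^Tf,\qquad R=ST.\]
Direct calculation gives $M_0:=STS^*=\kappa H(P_{ij})_{i,j\in J}H/(m\rho)$ and, for $r\geq1$,
\begin{equation}\label{eq:coords}
v_{ar}=\langle u_r,SW_a\rangle,\qquad v_{ar}-\bar v_r=(R^*u_r)_a.
\end{equation}
Put $\mathcal E=R^*R-T^2$, and note that $M_0R-RT=S\mathcal E$.

For $f,g\in[-2,2]^k$ with $p$-mean zero, let $e(f,g)=\langle Sf,Sg\rangle-\langle f,g\rangle$. The first term is $\kappa$ times the sample covariance of $m$ bounded i.i.d.\ pairs whose covariance is $\langle f,g\rangle/\kappa$. So $\E\,e(f,g)^2\leq C\kappa^2/m$. The same bound holds if $f$ depends on a single $\pi_j$, because replacing one observation by an independent copy changes a sample covariance by $O(1/m)$. Now
\[\lVert\mathcal E\rVert_{\mathrm F}^2=\sum_{a,b}p_ap_b\,e(W^\circ_a,W^\circ_b)^2,\qquad\lVert S\mathcal E\rVert_{\mathrm F}^2\leq\frac\kappa m\sum_{j\in J}\sum_bp_b\,e(W^\circ\pi_j,W^\circ_b)^2,\]
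so both have expectation at most $C\kappa^3/m$. Also, $\lVert M_0\rVert^2_{\mathrm F}\leq\kappa^2m^{-2}\sum_{i,j\in J}(\pi_i^TW^\circ\pi_j)^2$, and the right side has mean at most $1/4+4\kappa^2/m$ and variance at most $C\kappa^4/m$. Finally, $\E\{v_{a0}-(Wp)_a\}^2\leq1/m$. By the Markov and Chebyshev inequalities, \eqref{eq:trim} and \eqref{eq:budget}, with probability at least $1-n^{-3/4}$,
\begin{equation}\label{eq:event}
\lVert\mathcal E\rVert,\lVert S\mathcal E\rVert\leq\epsilon^2,\quad\lVert M_0\rVert_{\mathrm F}\leq1,\quad\lVert M-M_0\rVert\leq\frac\epsilon2,\quad\sum_ap_a\{v_{a0}-(Wp)_a\}^2\leq\epsilon^2.
\end{equation}

Assume \eqref{eq:event}. Weyl's inequality matches each $\lambda_r$ to a different eigenvalue of $M_0$ of magnitude at least $|\lambda_r|/2$. This proves (a).

Let $T^+$ and $M^+$ invert $T$ and $M$ on the eigenspaces whose eigenvalues have magnitude at least $\epsilon$, and vanish on the others. Put $Q=TT^+$ and $V=RT^+$. Then
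\[V^*V=Q+T^+\mathcal ET^+,\qquad\lVert R(\Id-Q)\rVert^2\leq2\epsilon^2,\qquad M_0V=RQ+S\mathcal ET^+.\]
Thus $\lVert V\rVert\leq\sqrt2$, and $R=MV+F$ with $\lVert F\rVert\leq4\epsilon$. Consequently
\[\lVert M^+R\rVert\leq6,\qquad\lVert(\Id-MM^+)R\rVert\leq6\epsilon.\]
By \eqref{eq:coords}, the variance in (b) is $\lVert R^*M^+\sum_r\theta_ru_r\rVert^2$, so (b) follows. Moreover, up to terms of operator norm $O(\epsilon)$,
\[R^*M^+R=V^*MM^+R+F^*M^+R\approx V^*R=T^+(T^2+\mathcal E)\approx T.\]
The kernel of $R^*M^+R$ is $\sum_{r\geq1}(v_{ar}-\bar v_r)(v_{br}-\bar v_r)/\lambda_r$, and that of $T$ is $W^\circ$. The operator norm dominates the cut norm. Together with the last bound in \eqref{eq:event}, this proves (c).

For (d), Bessel's inequality gives $\lVert v_a\rVert^2\leq1+\lVert SW_a\rVert^2$, and
\[\lVert SW_a\rVert^2\leq\frac1m\sum_{j\in J}\kappa\{(\pi_j-p)^TW_a\}^2.\]
The summands are i.i.d., lie in $[0,\kappa]$ and have mean at most $1/4$. By Hoeffding's inequality, $\Prob(\lVert v_a\rVert^2>2)\leq e^{-m/\kappa^2}\leq n^{-4}$ for each $a$. By Markov's inequality, (d) fails with probability at most $1/n$. The claim is proved.

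\medskip\noindent\emph{Step 2: the moments of the nodes.}
From now on we condition on $\mathcal F$ and assume (a)--(d). Call $a$ \emph{bad} if $\lVert v_a\rVert^2>2$. Put $v_a^*=0$ if $a$ is bad and $v_a^*=v_a$ otherwise, and let $\bar v^*=\sum_ap_av_a^*$. By (d),
\begin{equation}\label{eq:star}
\sum_ap_a\lVert v_a-v^*_a\rVert^2\leq\epsilon^2.
\end{equation}
For $i\in I$ and $j\in J$, delete the edge $ij$ whenever $z_{i\to j}$ is bad. This changes the graph with probability at most $m^2n^{-3}\leq1/n$. We may therefore analyse the modified graph, for which we keep the notation $A_{ij}$ and $P_{ij}$. Its rows $(A_{ij})_{j\in J}$, $i\in I$, are i.i.d. Given $\pi_i$, the entries of row $i$ are independent, with means $P_{ij}\leq\rho$ satisfying
\[\frac1{m\rho}\sum_{j\in J}P_{ij}w_j=\sum_a\pi_{ia}v_a^*.\]

Fix $\xi$ in the cube $\Xi=[-1/\epsilon,1/\epsilon]^{d+1}$. Then $\lVert\xi\rVert^2\leq5L^2$ and $|\xi^Tv_a^*|\leq\lVert v_a^*\rVert_1/\epsilon\leq4L$. Put $U_a=\xi^T(v_a^*-\bar v^*)$ and $Y_i=\pi_i^TU$. Apply (b) with $\theta_r=\lambda_r\xi_r$, and use (a), \eqref{eq:star} and $v_{a0}\in[0,1]$. This gives
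\begin{equation}\label{eq:U}
|U_a|\leq8L,\qquad\sum_ap_aU_a^2\leq(12+\sqrt5+\tfrac12)^2L\leq256L.
\end{equation}
The variance here is of order $L$ rather than $L^2$; this is what places the transition at $\log^2n$.

Let $\tau=1/(32L+\sqrt{\alpha_0})$, $\mu_q^\circ=\sum_ap_aU_a^q$ and $G(t)=\E(1-tY_i)^{-\alpha_0}$. Since $\mu^\circ_1=0$ and $2\tau|U_a|\leq1/2$,
\begin{equation}\label{eq:logG}
\alpha_0\sum_{q\geq1}\frac{|\mu^\circ_q|}{q}(2\tau)^q\leq4\alpha_0\tau^2\mu_2^\circ\leq CL.
\end{equation}
Put $s=(\alpha_0+N)\tau\leq3\sqrt\kappa$. Using $e^x\leq(1-x)^{-1}$ for $x<1$, Lemma~\ref{lem:mk} and \eqref{eq:logG},
\begin{equation}\label{eq:mgf}
\E e^{2s|Y_i|}\leq e^{N/2}\{G(2\tau)+G(-2\tau)\}\leq e^{CL}.
\end{equation}

Let $h_j=\xi^Tw_j/(m\rho)$. Orthonormality gives $m^{-1}\sum_j(\xi^Tw_j)^2\leq5\kappa L^2$, so
\[s^2\sum_jP_{ij}h_j^2\leq\frac{45\kappa^2L^2}{m\rho}\leq L,\qquad s^2\sum_jP_{ij}^2h_j^2\leq\frac{45\kappa^2L^2}{m}\leq n^{-1/2}.\]
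For complex $t$ define $\Phi_i(t)=e^{-t\xi^T\bar v^*}\prod_{j}(1+tA_{ij}h_j)$, and take $|t|=s$. We have $\sum_jP_{ij}h_j=\xi^T\bar v^*+Y_i$, and
\[\E(|1+tA_{ij}h_j|^2\mid\pi_i)\leq\exp\{2\,\mathrm{Re}(t)P_{ij}h_j+s^2P_{ij}h_j^2\}.\]
Using also $|\log(1+x)-x|\leq|x|^2$ for $|x|\leq1/2$, we obtain
\[\E(|\Phi_i(t)|^2\mid\pi_i)\leq e^{2s|Y_i|+L},\qquad\big|\E(\Phi_i(t)\mid\pi_i)-e^{tY_i}\big|\leq2n^{-1/2}e^{s|Y_i|}.\]
By \eqref{eq:mgf}, the entire function
\[\frac1m\sum_{i\in I}\Phi_i(t)-\E e^{tY_i}=\sum_{q\geq1}\Delta_q(\xi)\frac{t^q}{q!}\]
therefore has mean square at most $e^{CL}/n$ at each point of the circle $|t|=s$. Parseval's identity gives $\E\{s^q\Delta_q(\xi)/q!\}^2\leq e^{CL}/n$ for every $q$ and every $\xi\in\Xi$.

For $q\leq N$, the function $\Delta_q$ is a polynomial in $\xi$ of degree at most $N$. Expand it in products of Legendre polynomials, orthonormal for the uniform distribution on $\Xi$. There are at most $2^{N+d+1}$ such products, and the square of each is bounded by $3^N$. So $\sup_\Xi\Delta_q^2$ is at most $e^{CL}$ times the average of $\Delta_q^2$ over $\Xi$. By Markov's inequality, with probability at least $1-n^{-1/4}$,
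\begin{equation}\label{eq:Delta}
\sup_{\xi\in\Xi}\ \sum_{q=1}^N\frac{s^q|\Delta_q(\xi)|}{q!}\leq n^{-1/4}.
\end{equation}

\medskip\noindent\emph{Step 3: the moments of the communities.}
Assume \eqref{eq:Delta}, and fix $\xi\in\Xi$. We first check that the inversion commutes with centring. Let $\ell$ and $\ell'$ be the linear functionals on polynomials in $x$ with $\ell(x^q)=\hat\beta_q$ and $\ell'(x^q)=\hat\mu_q$, where $\hat\mu_0=1$ and \eqref{eq:mk} defines $\hat\mu_q$ for all $q\geq1$. That identity reads
\[\ell\{(1-tx)^{-\alpha_0}\}=\exp[-\alpha_0\ell'\{\log(1-tx)\}].\]
Let $o=\xi^T\bar v^*$. Since $1-t(x-o)=(1+to)(1-t'x)$ with $t'=t/(1+to)$, the identity remains true when $x$ is replaced by $x-o$. Hence $\hat\beta^\circ_q=\ell\{(x-o)^q\}$ and $\hat\mu^\circ_q=\ell'\{(x-o)^q\}$ also satisfy \eqref{eq:mk}. Denote the common value of its two sides by $\hat G(t)$. By the definition of $\Phi_i$, we have $\hat\beta_q^\circ-\E(Y_i^q)=\Delta_q(\xi)$.

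Work with power series modulo $t^{N+1}$, under the submultiplicative norm $\lVert\sum_qf_qt^q\rVert_\tau=\sum_{q\leq N}|f_q|\tau^q$. By \eqref{eq:logG}, $\lVert1/G\rVert_\tau\leq e^{CL}$. For $1\leq q\leq N$ we have $(\alpha_0)_q\leq\min(1,\alpha_0)(\alpha_0+N)^q$, so \eqref{eq:Delta} gives
\[\lVert\hat G/G-1\rVert_\tau\leq\min(1,\alpha_0)\,e^{CL}n^{-1/4}\leq1/2.\]
The logarithmic series then gives $\lVert\log\hat G-\log G\rVert_\tau\leq2\alpha_0e^{CL}n^{-1/4}$. In particular,
\[|\hat\mu_q^\circ-\mu_q^\circ|\leq2q\,\tau^{-q}e^{CL}n^{-1/4}\qquad(1\leq q\leq N).\]
For these $q$, we have $\tau^{-q}/q!\leq(32+\sqrt{\alpha_0}/L)^Ne^L\leq\Lambda^C$. Undoing the centring costs a factor $e^{|o|}\leq e^{4L}$. So, with $\mu_q=\sum_ap_a(\xi^Tv_a^*)^q$,
\[\sum_{q=1}^N\frac{|\hat\mu_q-\mu_q|}{q!}\leq\Lambda^Cn^{-1/4}\leq e^{-40L}.\]
The characteristic function $\psi(\xi)=\sum_ap_ae^{\ii\xi^Tv_a^*}$ differs from its Taylor polynomial of degree $N$ by at most $(4L)^{N+1}/(N+1)!\leq e^{-40L}$. Therefore
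\begin{equation}\label{eq:psi}
\sup_{\xi\in\Xi}|\hat\psi(\xi)-\psi(\xi)|\leq2e^{-40L}.
\end{equation}

\medskip\noindent\emph{Step 4: the coupling.}
By Poisson summation, for every real $x$ the numbers $\chi(z-x)$, $z\in\Z$, form a distribution with mean $x$ and variance $12$. Holding the data fixed, draw $a\sim p$ and then $Z\in\Z^{d+1}$ with
\[\Prob(Z=z\mid a)=\prod_{r=0}^d\chi(z_r-v^*_{ar}/\epsilon).\]
By Fourier inversion, $\Prob(Z=z)$ is given by \eqref{eq:inv} with $\psi$ in place of $\hat\psi$. So \eqref{eq:psi} implies $\sum_{z\in\mathcal Z}|\tilde p_z-\Prob(Z=z)|\leq2e^{-15L}\leq1/L$.

Given $a$, the variable $\lVert Z-v_a^*/\epsilon\rVert_1$ has mean at most $17.5L$ and variance at most $60L$. Also $\lVert v_a^*/\epsilon\rVert_1\leq4L$. Chebyshev's inequality gives $\Prob(Z\notin\mathcal Z)\leq5/L$. Since $6/L<1$, some $\tilde p_z$ is positive, and $\hat p$ is within total variation distance $6/L$ of the law of $Z$.

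We can thus construct $\hat Z\sim\hat p$ with $\Prob(\hat Z\neq Z)\leq6/L$. Put $\zeta=\epsilon\hat Z-v_a$. Given $a$, the coordinates of $\epsilon Z-v_a^*$ are independent and centred, with variance $12\epsilon^2$. Also $\lVert\epsilon\hat Z-v_a^*\rVert\leq26\sqrt L$ always. With \eqref{eq:star}, this yields
\begin{equation}\label{eq:transport}
\sup_{\lVert\theta\rVert=1}\E|\theta^T\zeta|\leq\sqrt{12}\,\epsilon+26\sqrt L\cdot\frac6L+\epsilon\leq C\epsilon.
\end{equation}

We now bound the cut norm of $\hat B/\rho-(\mathcal K_{\bar v}(v_a,v_b))$ under the coupling $(a,\hat Z)$. The terms of $\mathcal K$ involving coordinate $0$ contribute at most $3\,\E|\zeta_0|\leq C\epsilon$. For the other terms, let $\Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$. For a function $f(a,\hat Z)$ with $|f|\leq1$, let $x_f$ and $y_f$ consist of coordinates $1,\ldots,d$ of $\E\{f\,(v_a-\bar v)\}$ and $\E\{f\,(\zeta-\E\zeta)\}$ respectively. By (b), $\lVert\Sigma^{-1}x_f\rVert\leq6$. By \eqref{eq:transport}, $\lVert y_f\rVert\leq C\epsilon$. Tested against $f$ and $g$, the remaining terms give
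\[y_f^T\Sigma^{-1}x_g+x_f^T\Sigma^{-1}y_g+y_f^T\Sigma^{-1}y_g,\]
which is $O(\epsilon)$ because $\lVert\Sigma^{-1}\rVert\leq1/\epsilon$. With (c), the loss is at most $C\rho\epsilon$.

The events excluded along the way have total probability at most $3n^{-1/4}$. The entries of $\hat B$ are always bounded by $C\rho L^{3/2}$, so these events add at most $\rho\epsilon$ to the risk. This proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: lower bound]
We use Le Cam's method in the following form. Suppose that one model is at cut distance at least $\delta$ from every model in a family. Suppose also that the law of its graph is within total variation distance $1/2$ of a mixture of the laws in the family. Then every estimate has maximal risk at least $\delta/8$.

\medskip\noindent\emph{The term $\kappa/\sqrt{n\rho}$.}
This is a truncated second moment argument, as in \citet{banks}. Let $\lambda=\min\{1,\kappa/(100\sqrt{n\rho})\}$. Compare the constant matrix $\rho/2$ with two equally weighted communities $a=\pm1$ and $B_{ab}=\rho(1+\lambda ab)/2$. Their cut distance is $\rho\lambda/2$.

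In the second model $P_{ij}=\rho(1+\lambda s_is_j)/2$. The $s_i$ are i.i.d.\ and symmetric, with $s_i^2\sim\text{Beta}(1/2,\alpha_0/2)$. Thus $\E(s_i^{2q})\leq(2q-1)!!/\kappa^q$, and $\E e^{xs_i}\leq e^{x^2/(2\kappa)}$ for real $x$. Let $\mathcal L_s$ be the likelihood ratio given $s=(s_1,\ldots,s_n)$, and let $\E_0$ denote expectation under the first model. Then
\[\E_0(\mathcal L_s\mathcal L_{s'})=\prod_{i<j}\Big(1+\frac{\rho\lambda^2}{2-\rho}s_is_js_i's_j'\Big)\leq\exp\{\rho\lambda^2(s^Ts')^2/2\}.\]
The event $\Omega=\{\lVert s\rVert^2\leq100n/\kappa\}$ has probability at least $0.99$. For $s\in\Omega$ and an independent copy $s'$, the variable $s^Ts'$ is sub-Gaussian with variance proxy $100n/\kappa^2$. The mean of the right side over $s'$ is therefore at most $(1-100n\rho\lambda^2/\kappa^2)^{-1/2}\leq1.01$.

Hence $\bar{\mathcal L}=\E_s(\mathcal L_s1_\Omega)$ satisfies $\E_0\bar{\mathcal L}\geq0.99$ and $\E_0(\bar{\mathcal L}-1)^2\leq0.03$. The total variation distance between the graphs is at most $(\sqrt{0.03}+0.01)/2<1/2$. This gives the first lower bound.

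\medskip
For the term $\eta$, put $y=\alpha_0/\log^2n$, and let $K_1$ be a large universal constant chosen below. In both cases that follow we use cube models with $D\leq C(1+\eta^{-2})$. They have at most $2^D+D$ communities, and Lemma~\ref{lem:sep} separates them by $c\rho\min(1,\eta)$.

\medskip\noindent\emph{The term $\eta$ when $y\leq K_1$.}
Let $D=\lceil100\log n\rceil$. Let $\nu$ be the empirical distribution of a list of $4n^4$ independent uniform corners. Then $D+4n^4\leq e^{D/8}$, so Lemma~\ref{lem:sep} applies to every realisation of $\nu$.

By the P\'olya urn representation \citep{bm}, the labels $(z_{i\to j})_{j\neq i}$ of node $i$ can be generated in two stages. First draw a partition of the indices $j$, whose law depends only on $\alpha_0$. Then give each block an independent label from $p$. So the graph is obtained from $n^2$ independent draws from $p$, by a random mechanism common to all cube models.

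Under $\mathcal M(\nu)$, each corner drawn is a uniformly chosen item of the list. With probability at least $7/8$ no item is chosen twice. In that case, averaging over the list, the corners drawn are independent and uniform. The mixture over $\nu$ is thus within total variation distance $1/8$ of the graph of $\mathcal M(\nu_0)$.

\medskip\noindent\emph{The term $\eta$ when $y>K_1$.}
Let
\[t=2\lceil2+4\log n/\log y\rceil,\qquad D=50t,\qquad D'=D+1,\qquad h=\alpha_0/2.\]
Then $t\leq C\log n$, so $t^2/h\leq C/y$ is as small as we wish when $K_1$ is large. By Carath\'eodory's theorem, some $\nu$ has the same moments of degree at most $t$ as $\nu_0$ and is supported on at most $\sum_{q\leq t}\binom Dq\leq(50e)^t$ corners. Since $(50e)^t+D\leq e^{D/8}$, Lemma~\ref{lem:sep} applies.

Write a node's membership vector as independent variables $\Gamma_a\sim\text{Gamma}(\alpha_a)$ divided by their sum. Its edge probabilities depend on these only through $(\Gamma_r)_{r\leq D}$ and the independent vector
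\[X=\sum_{x}\Gamma_x\,(1,x)\in\R^{D'},\]
where the sum is over corners. The law of $(\Gamma_r)_{r\leq D}$ is the same in both models. It therefore suffices to show that the two laws of $X$ are within total variation distance $1/(2n)$.

For $\xi\in\R^{D'}$ let $U=\xi_0+\sum_r\xi_rx_r$. The characteristic function of $X$ is $\phi_\nu(\xi)=\exp\{-h\,\E_\nu\log(1-\ii U)\}$. Under $\nu_0$, the variable $|U|$ is distributed as the absolute value of a Rademacher sum. Since $t\geq4$ is even, under both $\nu_0$ and $\nu$ we have
\[\E U^2=\lVert\xi\rVert^2,\qquad\E U^4\leq3\lVert\xi\rVert^4,\qquad\E U^t\leq t^{t/2}\lVert\xi\rVert^t.\]
The Paley--Zygmund inequality gives $\Prob(U^2\geq\lVert\xi\rVert^2/2)\geq1/12$. So both characteristic functions are bounded in modulus by $(1+\lVert\xi\rVert^2/2)^{-h/24}$. They are integrable, and the two laws have densities $f_{\nu_0}$ and $f_\nu$.

For real $u$, the function $\log(1-\ii u)$ is within $u^t/t$ of its Taylor polynomial of degree $t-1$. That polynomial has the same mean under $\nu_0$ and $\nu$. Using $|e^z-e^{z'}|\leq|z-z'|\max(|e^z|,|e^{z'}|)$, we get
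\[|\phi_\nu(\xi)-\phi_{\nu_0}(\xi)|\leq h\,t^{t/2}\lVert\xi\rVert^t(1+\lVert\xi\rVert^2/2)^{-h/24}.\]
Put $b=(t+D')/2$, and recall the bound $\mathrm B(b,b')\leq\Gamma(b)(b'-1)^{-b}$ on the beta function for $b'>1$. In polar coordinates,
\[\int\lVert\xi\rVert^t(1+\lVert\xi\rVert^2/2)^{-h/24}d\xi=\frac{2^b\pi^{D'/2}}{\Gamma(D'/2)}\,\mathrm B\Big(b,\frac h{24}-b\Big)\leq C^t\,t^{t/2}h^{-b}.\]
By Fourier inversion,
\begin{equation}\label{eq:sup}
\lVert f_\nu-f_{\nu_0}\rVert_\infty\leq C^t\,h\,(t^2/h)^{t/2}\,h^{-D'/2}.
\end{equation}

Both laws have mean $X_0=(h,0,\ldots,0)$. For $\xi\in\{\pm h^{-1/2}\}^{D'}$ we have $|U|\leq D'/\sqrt h\leq1/2$. So, under both laws,
\[\E e^{\xi^T(X-X_0)}=\exp[h\,\E\{-\log(1-U)-U\}]\leq\exp(h\,\E U^2)=e^{D'}.\]
Summing over these $\xi$ shows that $g(x)=\exp(\lVert x-X_0\rVert_1/\sqrt h)$ satisfies $\E g(X)\leq(2e)^{D'}$. Also $\int1/g=(2\sqrt h)^{D'}$. By the Cauchy--Schwarz inequality and \eqref{eq:sup},
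\[\lVert f_\nu-f_{\nu_0}\rVert_1^2\leq\int|f_\nu-f_{\nu_0}|\,g\ \int\frac{|f_\nu-f_{\nu_0}|}{g}\leq C^t\,h\,(t^2/h)^{t/2}\leq(Ct^2/h)^{t/2-1}.\]
For $K_1$ large, $Ct^2/h\leq y^{-1/2}$. Since $t/2-1\geq4\log n/\log y$, the right side is at most $n^{-2}$. So the two laws of $X$ are within total variation distance $1/(2n)$, as required.

This proves the second lower bound, and the two bounds together give \eqref{eq:lower}.
\end{proof}

\end{document}
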